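# A Few Blocks Are Enough: How Hard It Is to Fit Shared Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The shared stochastic block model (SSBM) describes $n$ unaligned graphs by block models that agree on $s$ blocks. Kumpulainen, Dalleiger, Vreeken, and Tatti proved that its log-likelihood is NP-hard to approximate within any constant factor. Their proof needs one block per vertex, whereas applications use only a handful of blocks. Does the difficulty survive when the number of blocks is constant?

We show that it does. Exact fitting is NP-hard for two graphs with at most two blocks. For four graphs with five blocks, no constant factor is achievable unless P = NP, and the Exponential Time Hypothesis rules out a factor $c\log N/\log\log N$, where $N$ is the number of vertices. This bound is tight: we give a polynomial-time $O(\log N/\log\log N)$-approximation for any fixed number of blocks and any number of graphs. With fewer graphs the picture changes. Three graphs are Unique-Games-hard to approximate within every constant, while two graphs admit a factor $4+o(1)$, and one graph a factor $1+o(1)$, in quasi-polynomial time.

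## 1 Introduction

A natural way to compare networks is to summarize each by a few groups of vertices and to ask which groups behave alike. Kumpulainen et al. (2024) formalized this idea as the SSBM problem. Each graph receives its own stochastic block model, and the edge probabilities among $s$ of the blocks must be the same in all graphs. In the variant SSBM-FIXED the blocks are given, and only the shared ones have to be selected.

Their main theorem says that both problems are NP-hard and have no constant-factor approximation, already for two graphs. The instances behind it have as many blocks as vertices, and the inapproximability comes from the difficulty of recognizing a perfect fit. The theorem therefore leaves open the regime in which the model is used. For example, their largest experiment fits 20 blocks to millions of vertices. With a fixed number of blocks, as we will see, a perfect fit can be found in polynomial time whenever one exists.

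In this paper, we prove that SSBM is inapproximable even when the numbers of graphs, blocks, and shared blocks are all at most five. The cause is the sharing itself. A large, perfectly structured graph can push a shared probability very close to 0 or 1 at no cost, and this makes each exception in another graph expensive. We then design approximation algorithms that show how far this effect can go.

The results are summarized below. Here $B$ bounds the number of blocks per graph, and $N$ is the total number of vertices.

| Graphs | Hard to approximate within | Achievable for every fixed $B$ |
|---|---|---|
| 1 | – | $1+o(1)$, quasi-polynomial time |
| 2 | some constant above 1, and $2-\varepsilon$ (UG), for $B=3$ | $4+o(1)$, quasi-polynomial time |
| 3 | every constant (UG), for $B=3$ | $O(\log N/\log\log N)$, polynomial time |
| 4 or more | every constant, and $c\log N/\log\log N$ (ETH), for $B=5$ | $O(\log N/\log\log N)$, polynomial time |

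ETH is the Exponential Time Hypothesis (Impagliazzo and Paturi 2001). The entries marked UG use the Unique Games Conjecture, for which a proof appears in a recent preprint (OpenAI 2026a). None of the other entries depends on that conjecture.

## 2 Preliminaries

Logarithms are natural, and $\log_+y=\max(0,\log y)$. Quasi-polynomial time means $2^{(\log N)^{O(1)}}$. Graphs have no loops or parallel edges.

Consider $P$ vertex pairs that use one Bernoulli parameter, of which $C$ are edges and $F$ are non-edges. Their smallest negative log-likelihood is
$$f(C,F)=\min_{\theta}\bigl(-C\log\theta-F\log(1-\theta)\bigr)=C\log\frac PC+F\log\frac PF,$$
where terms with a zero count vanish. The function $f$ is symmetric, nondecreasing, and homogeneous of degree one. If $d$ is either $C$ or $F$, then
$$d\log\frac Pd\;\le\; d\log\frac{eP}d-\frac{d^2}P\;\le\; f(C,F)\;\le\; d\log\frac{eP}d, \tag{1}$$
because $d/P\le\log\frac P{P-d}\le\frac d{P-d}$. Since $f(d,d)=2d\log 2$, we also have
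$$f(C,F)\ge\min(C,F). \tag{2}$$
Finally, adding one pair increases $f$ by at most $(P+1)\log(P+1)-P\log P\le 1+\log(P+1)$.

The *blow-up* $H[t]$ of a graph $H$ replaces each vertex by $t$ nonadjacent copies and each edge by a complete bipartite graph. Given a labeling of $H[t]$, a *random transversal* gives each vertex of $H$ the label of one of its copies, chosen uniformly and independently.

## 3 Problem Definition and Complexity

Assume that we are given graphs $G_1,\dots,G_n$ with $N$ vertices in total. A solution labels the vertices of $G_k$ by $[B_k]$. After renaming, the shared labels are $1,\dots,s$.

The labels group the vertex pairs into *cells*. If $a,b\le s$, the pairs labeled $(a,b)$ in all the graphs form one shared cell. Every other label pair has a private cell in each graph. The *cost* of a solution is the sum of $f$ over its cells, which is its negative log-likelihood under the best parameters.

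**Problem 1 (SSBM).** *Given graphs $G_1,\dots,G_n$, block counts $B_1,\dots,B_n$, and $s\le\min_kB_k$, find a solution of minimum cost.*

We write OPT for the minimum. A $\rho$-approximation has cost at most $\rho\cdot\mathrm{OPT}$, which is the notion used by Kumpulainen et al. (2024).

Our results hold whether or not empty blocks are allowed. The solutions we construct have no empty blocks, our lower bounds on the cost permit them, and our algorithms use every label that the optimum uses.

Pairs are ordered in directed graphs and unordered in undirected graphs. Replacing every undirected edge by two arcs doubles the cost of every solution. It is therefore enough to prove hardness for undirected graphs and to give algorithms for directed graphs.

We start with exact optimization.

**Theorem 1.** *SSBM is NP-hard for $n=2$, $B_1=2$, $B_2=1$, and $s=1$.*

These block counts cannot be lowered, since for $B_1=1$ there is nothing to choose.

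*Proof.* We reduce from maximum independent set in cubic graphs, which is NP-hard (Garey and Johnson 1979). Let $G_1$ be cubic with $h$ vertices. Let $G_2$ be edgeless with $M=h^c$ vertices, where $c\ge2$ is an integer constant.

A solution is given by the set $I$ of vertices of $G_1$ in the shared block. Write $k=|I|$. The two private cells have $P_1=k(h-k)$ and $P_2=\binom{h-k}2$ pairs. They have $C_1\le3\min(k,h-k)$ and $C_2\le3(h-k)/2$ edges. Hence $C_i^2\le9P_i$, and by Eq. 1 their total cost is
$$\sum_{i=1}^2C_i\log\frac{eP_i}{C_i}-O(1). \tag{3}$$

We claim that $I$ is independent in every optimal solution. Suppose that $I$ spans an edge, and move one endpoint out of $I$. If $h-k\le2$, the private cells now contain at most 9 edges and cost $O(\log h)$. Otherwise, each $P_i$ grows by a factor of at most $1+3/(h-k)$, and each $C_i\le3(h-k)$ changes by at most 3. In both cases the private cost increases by at most $c_0\log h$, where $c_0$ does not depend on $c$.

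The shared cell gains no pair and loses an edge. Under the old parameter, this edge cost at least $\log\frac{M(M-1)}{3h}\ge c\log h$. Choosing $c>c_0$ proves the claim.

For independent $I$ we have $k\le h/2$, $C_1=3k$, and $C_2=\frac32(h-2k)$, and the shared cell costs nothing. By Eq. 3, the cost is $g(k)+O(1)$, where
$$g(k)=3(h-k)\log(h-k)-\tfrac32(h-2k)\log(h-2k)+\tfrac{3h}2\log\tfrac e3 .$$
The derivative $g'(k)=3\log\frac{h-2k}{h-k}$ is never positive, and it is below $-0.4$ for $k\ge h/8$. The independence number $k^*$ is at least $h/4$, so
$$g(k)-g(k^*)\ge0.4\min(k^*-k,\,h/8).$$
An optimal solution therefore has $k\ge k^*-O(1)$. Applying this to sufficiently many disjoint copies of a cubic graph determines its independence number. ∎

The next two reductions use a large integer $T$, a blow-up factor $t=T^2$, and auxiliary vertex classes of size $M=T^3$. We say that a cell is *locked to edges* if it contains at least $M^2/60$ edges, and *locked to non-edges* if it contains that many non-edges.

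**Lemma 1.** *Let $T\ge3600$, and consider a solution of cost at most $T^5$. No cell is locked in both ways. A locked cell with $d$ pairs of the opposite kind costs at least $\frac d2\log T$.*

*Proof.* Since $M^2/60>T^5$, Eq. 2 gives $d\le T^5$. By Eq. 1, the cell costs at least $d\log(T/60)\ge\frac d2\log T$. ∎

We can now state the main hardness result.

**Theorem 2.** *Consider SSBM with $n=4$ and $B_1=\dots=B_4=s=5$.*

1. *It is NP-hard to approximate within any constant.*
2. *Under ETH, there is a $c>0$ such that no polynomial-time algorithm has ratio $c\log N/\log\log N$. Moreover, no quasi-polynomial-time algorithm has ratio $o(\log N/\log\log N)$.*

*Under the Unique Games Conjecture, the first claim also holds for $n=3$ and $B_1=B_2=B_3=s=3$.*

The proof encodes graph coloring. Auxiliary graphs occupy all the blocks, which makes edges inside a block expensive and leaves edges between blocks comparatively cheap.

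*Proof.* Let $q\in\{2,3\}$. Let $H$ have $h$ vertices, with $h$ large, a nonempty edge set $E$, and maximum degree $\Delta$. Let $\mu$ be the smallest number of monochromatic edges in a $q$-coloring of $H$. Fix $T\ge h^3$.

We build $q+1$ graphs with $2q-1$ blocks each, all of them shared. For $i\in[q]$, the graph $G_i$ has $q$ classes of $M$ vertices: an independent set $I_i$ and $q-1$ cliques. The set $I_i$ is completely joined to the first $i-1$ cliques, and there are no other edges between classes. The last graph is $H[t]$. Then $T^3\le N\le10T^3$. We claim that
$$\tfrac12(\mu-15\Delta^2)\log T\;\le\;\frac{\mathrm{OPT}}{t^2}\;\le\;3|E|\log h+7\mu\log T. \tag{4}$$

*Upper bound.* Give label $i$ to $I_i$ and label $q+j$ to the $j$th clique of every auxiliary graph. Label $H[t]$ according to an optimal $q$-coloring.

A cell involving a label above $q$ contains only one kind of pair, so it costs nothing. A cell between two different colors contains only pairs of $H[t]$. It has at most $h^2t^2$ pairs, and its number of edges is a multiple of $t^2$. By Eq. 1 it costs at most $\log(eh^2)$ per edge. The remaining cells contain $\mu t^2$ edges and cost at most $\log(eN^2)\le7\log T$ per edge.

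To fill the empty blocks we move $O(1)$ vertices, which adds $O(N\log N)\le t^2$ to the cost. Summing these contributions gives the upper bound.

*Lower bound.* The claimed lower bound on OPT is below $T^5$, so it suffices to consider a solution of cost $Z\le T^5$. For each class of an auxiliary graph, choose a most frequent label and call it the *main label* of the class. It covers at least $M/5$ vertices.

For any two classes of the same graph, possibly equal, the cell of their main labels is locked according to their adjacency. Call a label *hollow* if it is the main label of some $I_i$, and *solid* if it is the main label of some clique. By Lemma 1, no label is both, and the cliques of one graph have distinct main labels.

Suppose that there are $j$ hollow labels and $\ell\ge q-1$ solid labels. For a hollow label $a$, let $r(a)$ count the solid labels $b$ whose cell $\{a,b\}$ is locked to edges. If $a$ is the main label of $I_i$, then
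$$i-1\le r(a)\qquad\text{and}\qquad q-i\le\ell-r(a).$$
This leaves at most $\ell-q+2$ values of $i$ for each $a$, so $j(\ell-q+2)\ge q$. For $q\in\{2,3\}$, two positive integers with product at least $q$ have sum at least $q+1$. Hence $j+\ell\ge2q-1$. Every label is therefore hollow or solid, and at most $q$ labels are hollow.

Call a pair *bad* if it is an edge inside a hollow label or a non-edge inside a solid label. By Lemma 1, $H[t]$ has at most $2Z/\log T$ bad pairs. Some transversal thus gives a labeling of $H$ with at most $2Z/(t^2\log T)$ bad pairs.

A solid label with $k$ vertices of $H$ spans at least $\max\{0,k(k-1-\Delta)/2\}\ge k\Delta-3\Delta^2$ non-edges. Moving its vertices to a hollow label creates at most $k\Delta$ monochromatic edges. Doing this for all solid labels yields
$$\mu\le\frac{2Z}{t^2\log T}+15\Delta^2,$$
which proves Eq. 4.

*Four graphs.* Take $q=3$. For some constant $\eta>0$, it is NP-hard to distinguish $\mu=0$ from $\mu\ge\eta|E|$ (Petrank 1994; Guruswami and Sinop 2013). By taking polynomially many disjoint copies of $H$, we may assume that $15\Delta^2\le\eta|E|/2$. Eq. 4 then separates the two cases by a factor of
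$$\frac{\eta\log T}{12\log h}.$$
Choosing $T$ to be a large constant power of $h$ proves the first claim.

Under ETH, there is a $\gamma>0$ such that the gap problem has no algorithm running in time $2^{O(h^\gamma)}$, since 3SAT reduces to it in polynomial time. Take $T=2^{\lceil h^\gamma\rceil}$. Then $N^{O(1)}=2^{O(h^\gamma)}$, and the factor above equals
$$\Bigl(\frac{\eta\gamma}{36}-o(1)\Bigr)\frac{\log N}{\log\log N}.$$
For an algorithm running in time $2^{O(\log^rN)}$, use $\gamma/r$ in place of $\gamma$. This proves the second claim.

*Three graphs.* Take $q=2$. Under the Unique Games Conjecture, for every $K$ there is an $\eta\in(0,1)$ such that it is NP-hard to distinguish $\mu\le\eta|E|$ from $\mu\ge K\eta|E|$ (Khot et al. 2007; Mossel, O'Donnell, and Oleszkiewicz 2010; see OpenAI 2026b for a direct proof). Edge weights in this result can be removed (Crescenzi, Silvestri, and Trevisan 2001). Take disjoint copies so that $15\Delta^2\le\eta|E|$, and set $T=h^{\lceil3/\eta\rceil}$. Eq. 4 now gives a gap of $(K-1)/16$. ∎

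For two graphs, a similar construction encodes vertex cover.

**Theorem 3.** *Suppose that SSBM with $n=2$, $B_1=3$, and $B_2=s=2$ has a polynomial-time $\rho$-approximation for a constant $\rho$. Then, for all fixed $\Delta$ and $\varepsilon>0$, minimum vertex cover in graphs of maximum degree $\Delta$ has a polynomial-time $(\rho+\varepsilon)$-approximation.*

Bounded-degree vertex cover is NP-hard to approximate within some constant above 1 (Alimonti and Kann 2000). For every $\varepsilon>0$ and large enough $\Delta$, it is Unique-Games-hard within $2-\varepsilon$, allowing randomized reductions (Austrin, Khot, and Safra 2011). Both bounds therefore carry over to SSBM.

*Proof.* Let $H$ have $h$ vertices, none of them isolated, and a minimum vertex cover of size $\tau$. Then $\tau\ge h/(\Delta+1)$, and $H$ has at most $\Delta\tau$ edges. Fix a large integer $\kappa$ and set $T=h^{2\kappa^2}$. Asymptotic notation refers to $h\to\infty$.

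The graph $G_1$ consists of $H[t]$, an independent set $U$ of size $h^2t$, and a clique $Q$ of size $\kappa t$. We join $U$ completely to $Q$ and add no other edges. The graph $G_2$ is the disjoint union of an independent set and a clique, each of size $M$.

*Upper bound.* Give label 2 to both cliques. Give the private label 3 to $U$ and to the copies of a minimum cover, and give label 1 to everything else.

The shared cells cost nothing. Cell $\{2,3\}$ has $\kappa\tau t^2$ non-edges among $\kappa(h^2+\tau)t^2$ pairs. Cells $\{1,3\}$ and $\{3,3\}$ together have at most $\Delta\tau t^2$ edges. Each of these two has at most $4h^4t^2$ pairs and a multiple of $t^2$ edges. By Eq. 1,
$$\mathrm{OPT}\le(\kappa+4\Delta+o(1))\,\tau t^2\log h. \tag{5}$$

*Extracting a cover.* Consider a solution of cost $Z\le\rho\cdot\mathrm{OPT}\le h^{3/2}t^2$. By Lemma 1, the two classes of $G_2$ have different most frequent labels, say 1 for the independent set and 2 for the clique. Cells $\{1,1\}$ and $\{1,2\}$ are then locked to non-edges, and cell $\{2,2\}$ is locked to edges.

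Let $k_it$ and $q_it$ be the numbers of vertices with label $i$ in $H[t]$ and in $Q$. Let $a$ and $b$ be most frequent labels in $U$ and in $Q$. Cell $\{a,i\}$ has at least $q_ih^2t^2/3$ edges and $q_ik_at^2$ non-edges. Summing over $i$ gives
$$Z\ge\kappa t^2f(h^2/3,k_a)\ge\kappa t^2k_a\log(h/3). \tag{6}$$

Cell $\{a,b\}$ has more than $Z$ edges, and cell $\{a,a\}$ has more than $Z$ non-edges. By Eq. 2, we get $a\ne b$, $a\neq2$, and $\{a,b\}\ne\{1,2\}$. So either $a=3$ or $(a,b)=(1,3)$. In the second case, cell $\{1,3\}$ has at most $Z$ non-edges, and hence $k_3h^2t^2/3\le Z$. In both cases $k_3\le k_a+1$.

Cell $\{2,2\}$ has at most $Z$ non-edges, and the degrees in $H[t]$ are at most $\Delta t$. Hence $k_2=O(h^{3/4})$. By Lemma 1, cell $\{1,1\}$ has at most $Z/(\kappa^2\log h)$ edges.

Take a random transversal. The vertices labeled 2 or 3, together with one endpoint of each edge inside label 1, cover $H$. By Eqs. 5 and 6, the expected size of this cover is at most
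$$k_2+k_3+\frac Z{\kappa^2t^2\log h}\le\rho\Bigl(1+\frac1\kappa\Bigr)\Bigl(1+\frac{4\Delta}\kappa\Bigr)\tau+o(\tau).$$
The method of conditional expectations finds such a cover. Choosing $\kappa$ large completes the proof. ∎

## 4 Algorithms

We now show that the order of the bound in Theorem 2 cannot be improved, and that its first claim does not extend to two graphs unless NP has quasi-polynomial-time algorithms. Both results rest on a linear relaxation for a single graph, which we describe first. We close with SSBM-FIXED.

In Sections 4.1–4.3, $B$ is a fixed bound on the block counts, and hidden constants may depend on it. We assume that $N$ is large, since instances of bounded size can be solved exhaustively. To *guess* an object means to try all possibilities and discard those that give no feasible solution. Logarithms are computed to inverse-polynomial precision, which affects only the $o(1)$ terms.

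### 4.1 Linear Relaxation for a Single Graph

Let $A$ be the adjacency matrix of a directed graph with at most $N$ vertices. A *table* assigns a cost $c_{ab}(z)\in[0,\Lambda]$ to each label pair $(a,b)$ and each symbol $z\in\{0,1\}$, subject to $\max_zc_{ab}(z)\ge1/2$. Let $K_{ab}$ be a cheaper symbol, and let $W_{ab}=|c_{ab}(1)-c_{ab}(0)|$.

A *fractional labeling* $p$ gives each vertex $v$ a distribution $p_v$ on the labels. Ordinary labelings are the special case of point masses. For a binary matrix $A'$, define
$$\Phi(p;A')=\sum_{u\ne v}\sum_{a,b}p_u(a)\,p_v(b)\,c_{ab}(A'_{uv}).$$
This is linear in each $p_v$. By fixing one vertex at a time, we can *round* $p$ to a labeling $x$ in its support with $\Phi(x;A)\le\Phi(p;A)$.

For a set $S$ of pairs, let $A^S$ be $A$ with the entries in $S$ flipped, and let $W(x;S)=\sum_{(u,v)\in S}W_{x_ux_v}$. Every labeling $x$ satisfies
$$\Phi(x;A)\le\Phi(x;A^S)+W(x;S). \tag{7}$$

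The next lemma finds a set $S$ for which Eq. 7 is nearly tight at an unknown good labeling. It also controls the first term by linear constraints. The error is proportional to the cost of that labeling, which may be far below $N^2$.

**Lemma 2.** *Let $m\le N^{O(1)}$, $R\ge13$, and $1/\delta\ge1$ be nonnegative integers. In time $2^{O(R^2/\delta^6)}N^{O(1)}$ we can list pairs $(S,\mathcal Q)$ with the following property. Here $S$ is a set of vertex pairs, and $\mathcal Q$ is a polytope of fractional labelings given by a linear program.*

*Take any table and any labeling $x^*$ with $\Phi(x^*;A)\le m$, and let $\nu_a$ be the block sizes of $x^*$. After possibly replacing $x^*$ by its image under an automorphism of the graph, some listed pair satisfies:*

*(i) We have $x^*\in\mathcal Q$. For every $p\in\mathcal Q$ and every label $a$, we have $\sum_vp_v(a)=\nu_a$, and if $\nu_a>0$ then some vertex has $p_v(a)=1$.*

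*(ii) Every $p\in\mathcal Q$ has $\Phi(p;A^S)+W(x^*;S)\le\Phi(x^*;A)+O(\Lambda\delta m)$.*

*(iii) All but $O(\delta m)$ pairs $(u,v)\in S$ have $\nu_{x^*_u}\nu_{x^*_v}>Rm$.*

*If $m<R/\delta^2$, we can take $S=\emptyset$ and $\mathcal Q=\{x^*\}$.*

*Proof.* *Step 1: a coarse model.* Let $A^*_{uv}=K_{x^*_ux^*_v}$, including on the diagonal. Let $\mathrm{err}(v)$ count the off-diagonal disagreements between $A$ and $A^*$ in column $v$. Each disagreement costs at least $1/2$, so $\sum_v\mathrm{err}(v)\le2m$.

Guess $K$. For each nonempty block $b$, guess a vertex $r_b$ that minimizes $\mathrm{err}$ in that block. Let $w_b$ be column $r_b$ of $A$, with $K_{bb}$ in position $r_b$. If $x^*_v=b$, then column $v$ of $A$ differs from $w_b$ in at most $\mathrm{err}(v)+\mathrm{err}(r_b)\le2\,\mathrm{err}(v)$ off-diagonal positions.

Let $\pi(v)$ be a label $b$ that minimizes this number of differences, and put $A^0_{uv}=w_{\pi(v)}(u)$. The set $D$ of off-diagonal pairs on which $A$ and $A^0$ differ has size at most $4m$.

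Define the *type* of $v$ to be $(\pi(v),(w_b(v))_b)$. There are at most $B2^B$ types, and $A^0_{uv}$ depends only on the types of $u$ and $v$, even when $u=v$.

*Step 2: small cost.* Suppose that $m<R/\delta^2$. At most $8m$ vertices occur in $D$. Any type-preserving permutation of the other vertices is an automorphism. Guess the labels of the vertices occurring in $D$, and the number of remaining vertices of each type with each label. This recovers $x^*$ up to an automorphism with $B^{8m}N^{O(1)}$ guesses. From now on, assume that $m\ge R/\delta^2$.

*Step 3: the set $S$.* An *atom* is a nonempty set consisting of all vertices with a given type and a given label under $x^*$. There are $O(1)$ atoms, and we guess their sizes. Call a pair of atoms $(\alpha,\beta)$ *small* if $|\alpha||\beta|\le Rm$.

Both $A^0$ and $A^*$ are constant on $\alpha\times\beta$. If they differ there, then one of them disagrees with $A$ on each off-diagonal pair. There are then at most $6m$ such pairs, so $|\alpha||\beta|\le12m+1\le Rm$. Thus $A^0=A^*$ on every pair of atoms that is not small.

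Let $V_\alpha$ be the set of all vertices that occur in at least $\delta m/|\alpha|$ pairs of $D$. We can compute it from $|\alpha|$, and $|V_\alpha|\le8|\alpha|/\delta$. For each small pair $(\alpha,\beta)$, form the rectangle $V_\alpha\times V_\beta$, whose area is at most $64Rm/\delta^2$. Let $S$ consist of the pairs of $D$ outside all these rectangles.

If $(\alpha,\beta)$ is small and $(u,v)\in S\cap(\alpha\times\beta)$, then $u\notin V_\alpha$ or $v\notin V_\beta$. There are at most $2\delta m$ such pairs. Hence all but $O(\delta m)$ pairs of $S$ lie in pairs of atoms that are not small, which proves (iii). On those pairs $A^S=A^0=A^*$ is the cheaper symbol for $x^*$. It follows that
$$\Phi(x^*;A^S)+W(x^*;S)\le\Phi(x^*;A)+O(\Lambda\delta m). \tag{8}$$

*Step 4: the polytope.* We first require that $p_{r_b}(b)=1$ for each nonempty block $b$, and that each type has the same total mass on each label as under $x^*$.

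The off-diagonal part of $A^S-A^0$ is supported on the rectangles of Step 3. Write it as a sum of $O(1)$ matrices with entries in $\{0,\pm1\}$, each supported on one rectangle. Fix one of these matrices $J$, its rectangle $X\times Y$, and a label $b$. Define
$$g_u(p)=\sum_{v\in Y}J_{uv}\,p_v(b),\qquad u\in X.$$
We guess a vector $\hat g$ with $\|\hat g-g(x^*)\|_1\le\delta m$ as follows. Let $\ell=(128R/\delta^3)^2$. If $|Y|\le\ell$, guess which vertices of $Y$ have label $b$, and take $\hat g=g(x^*)$.

Otherwise, pad $Y$ with zero columns until its size is prime, which at most doubles it, and identify $Y$ with a prime field. For independent uniform $\xi,\zeta\in Y$, the points $y_i=\xi+i\zeta$ with $i\in[\ell]$ are uniform and pairwise independent. The estimate
$$\hat g_u=\frac{|Y|}\ell\sum_{i=1}^\ell J_{uy_i}\,[x^*_{y_i}=b]$$
has mean $g_u(x^*)$ and variance at most $|Y|^2/\ell$. The expected $\ell_1$ error is therefore at most $|X||Y|/\sqrt\ell\le\delta m$. Guess a good pair $\xi,\zeta$ and the $\ell$ indicator bits.

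For each label $a$, also guess $\sigma_a=\sum_{u\in X}[x^*_u=a]\,\hat g_u$, which has $O(N\ell)$ possible values. We require that
$$\|g(p)-\hat g\|_1\le\delta m,\qquad\sum_{u\in X}p_u(a)\,\hat g_u=\sigma_a\quad\text{for all }a. \tag{9}$$
These constraints are linear after adding variables for the absolute values. Imposing them for all $J$ and $b$ completes the definition of $\mathcal Q$. Claim (i) holds, and there are $2^{O(\ell)}N^{O(1)}$ guesses in total.

*Step 5: the cost on the polytope.* By Eq. 9, the sum $\sum_{u,v}J_{uv}p_u(a)p_v(b)$ is within $\delta m$ of $\sigma_a$ for every $p\in\mathcal Q$. The difference $\Phi(p;A^S)-\Phi(p;A^0)$ is a linear combination of $O(1)$ such sums, with coefficients $c_{ab}(1)-c_{ab}(0)$. It therefore varies by $O(\Lambda\delta m)$ over $\mathcal Q$.

If the terms with $u=v$ were included, $\Phi(p;A^0)$ would be constant on $\mathcal Q$, since it would depend only on the mass of each type on each label. These terms are nonnegative, so
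$$\Phi(p;A^0)\le\Phi(x^*;A^0)+\sum_uc_{x^*_ux^*_u}(A^0_{uu}).$$
Consider an atom $\alpha$ with label $a$. If $(\alpha,\alpha)$ is small, it contributes at most $\Lambda\sqrt{Rm}$ to the last sum. Otherwise $A^0=K_{aa}$ on $\alpha\times\alpha$, and $|\alpha|(|\alpha|-1)\,c_{aa}(K_{aa})\le\Phi(x^*;A)\le m$. Its contribution is then at most $m/(|\alpha|-1)\le\sqrt m$.

Since $\sqrt{Rm}\le\delta m$, we conclude that $\Phi(p;A^S)\le\Phi(x^*;A^S)+O(\Lambda\delta m)$. Together with Eq. 8, this proves (ii). ∎

### 4.2 Approximation Algorithm for Any Number of Graphs

It remains to control $W(x;S)$. Our first algorithm caps the costs, so that almost every pair of $S$ already has the largest possible weight at the optimum.

**Theorem 4.** *For every fixed $B$, SSBM with at most $B$ blocks per graph and arbitrarily many graphs has a deterministic polynomial-time algorithm with ratio $(6+o(1))\log N/\log\log N$.*

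Together with Theorem 2, this shows that under ETH the best polynomial-time ratio is $\Theta(\log N/\log\log N)$ for every fixed $B\ge5$.

*Proof.* Set $\Lambda=\frac13\log\log N$, $R=\lceil13e^\Lambda\rceil$, and $\delta=1/\lceil\Lambda^2\rceil$. Then $R^2/\delta^6=o(\log N)$, so Lemma 2 runs in polynomial time.

We turn a parameter $\theta$ into table entries as follows. If $\min(\theta,1-\theta)\ge e^{-\Lambda}$, we use $c(1)=-\log\theta$ and $c(0)=-\log(1-\theta)$, both of which lie in $[e^{-\Lambda},\Lambda]$. Otherwise the cell is *capped*: the likelier symbol costs 0 and the other costs $\Lambda$.

Write $\Phi_k$ for the resulting objective on $G_k$. For any parameters that agree on the shared cells, and any labelings,
$$\mathrm{cost}(x^1,\dots,x^n)\le\frac{\log(eN^2)}\Lambda\sum_k\Phi_k(x^k). \tag{10}$$
For uncapped cells this follows from the definition of $f$ as a minimum, and for capped cells from Eq. 1. Capping only lowers costs. Hence an optimal solution with its optimal parameters has $\sum_k\Phi_k\le\mathrm{OPT}$. These parameters can be taken to be fractions with denominators at most $N^2$.

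Consider one graph, with these parameters and its labeling $x^*$ in the optimal solution. Apply Lemma 2 with $m=\lceil\Phi(x^*;A)\rceil$. If $m<R/\delta^2$, we recover $x^*$. Otherwise $m\le2\Phi(x^*;A)$, and we argue as follows.

An uncapped label pair $(a,b)$ holds at most $e^\Lambda m$ vertex pairs of this graph, so $\nu_a\nu_b\le2e^\Lambda m+1\le Rm$. By (iii), all but $O(\delta m)$ pairs of $S$ lie in capped cells under $x^*$. Hence *every* labeling $x$ has
$$W(x;S)\le\Lambda|S|\le W(x^*;S)+O(\Lambda\delta m).$$
Take any $p\in\mathcal Q$, and average Eq. 7 over labels drawn independently from $p$. By (ii),
$$\Phi(p;A)\le\Phi(x^*;A)+O(\Lambda\delta m)=(1+o(1))\,\Phi(x^*;A).$$
Rounding $p$ preserves this bound, and by (i) the result uses every label that $x^*$ uses.

The algorithm first guesses the shared parameters. It then treats the graphs separately. For $G_k$ it tries all private parameters, all values of $m$, and all listed polytopes, and keeps the labeling and table with the smallest $\Phi_k$. The running times for different graphs add, so the total time is polynomial.

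For the correct shared parameters we obtain $\sum_k\Phi_k\le(1+o(1))\,\mathrm{OPT}$. We return the cheapest solution found, and Eq. 10 gives the ratio. ∎

### 4.3 Approximation Algorithm for One or Two Graphs

With at most two graphs, the weights $W_{ab}$ have more structure. Up to a small error, they split into terms that depend on a single label and a term that is monotone in one ordering of the labels.

**Theorem 5.** *For every fixed $B$, SSBM with at most $B$ blocks per graph has a deterministic quasi-polynomial-time algorithm with ratio $1+o(1)$ if $n=1$, and ratio $4+o(1)$ if $n=2$.*

The case $n=1$ is maximum likelihood in the ordinary stochastic block model, on an arbitrary input graph.

*Proof.* If $\mathrm{OPT}=0$, Theorem 4 finds an optimum. Otherwise $\mathrm{OPT}\ge1$ by Eq. 2. Guess $m=\lceil2\,\mathrm{OPT}\rceil$, together with the block sizes and cell counts of an optimal solution. Set
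$$\gamma=\frac1{\log\log N},\qquad\Lambda=3\log N,\qquad R=\lceil\log N\rceil,\qquad\delta=\frac1{\lceil\log^2N\rceil}.$$
Lemma 2 then runs in quasi-polynomial time, and $\Lambda\delta=o(1)$.

*Step 1: the table.* Consider a cell of the optimum with $P$ pairs, of which $d$ carry the minority symbol. By Eq. 2, $d\le m$. Let $\tilde P$ be the number of its pairs when the diagonal pairs $(u,u)$ are included, so that $P\le\tilde P\le2P+2$. Give the minority symbol the probability
$$\epsilon=\max\bigl\{d/P,\ \min\{1/2,\ \gamma m/\tilde P\}\bigr\},$$
reading $0/0$ as $0$ and $\gamma m/0$ as $\infty$. We use the negative log-probabilities as table entries. They are at most $\Lambda$.

If $\epsilon\ne d/P$, the cell now costs at most $d\log(P/d)+2P\epsilon$, which exceeds its optimal cost by at most $2\gamma m$. The optimal labelings therefore have total table cost at most $\mathrm{OPT}+o(m)\le m$. Conversely, the table cost of any solution bounds its true cost from above.

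Let $\omega=\log_+(\tilde P/m)$. We claim that the weight $W=\log\frac{1-\epsilon}\epsilon$ satisfies
$$|W-\omega|\le\log(8/\gamma). \tag{11}$$
For the upper bound, either $W=0$ or $\epsilon\ge\gamma m/\tilde P$. The lower bound is immediate if $\tilde P<4m$. Otherwise $P\ge\tilde P/4$, so $\epsilon\le4m/\tilde P$ and $W\ge\log\frac1{2\epsilon}\ge\omega-\log8$.

Fix one graph and its optimal labeling $x^*$, and apply Lemma 2. By (ii), $W(x^*;S)=O(m)$. By (iii) and Eq. 11, all but $O(\delta m)$ terms of this sum are at least $\log R-\log(8/\gamma)$. Hence $|S|=O(m/\log\log N)$. Using Eq. 11 again, every labeling $x$ has
$$W(x;S)=\sum_{(u,v)\in S}\omega_{x_ux_v}\pm o(m). \tag{12}$$

*Step 2: splitting the weights.* We may ignore labels with $\nu_a=0$, since they have no mass in $\mathcal Q$. If $n=2$ and $a$ is shared, let $\nu'_a$ be the size of block $a$ in the other graph. Otherwise let $\nu'_a=0$. Put
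$$z_a=\nu'_a/\nu_a,\qquad\Gamma_{ab}=\log(1+z_az_b).$$
Then $\tilde P_{ab}=\nu_a\nu_b(1+z_az_b)$. Let $d_u$ be the number of pairs of $S$ containing $u$, and define
$$\Psi(x)=\sum_{(u,v)\in S}\Bigl(\Gamma_{x_ux_v}+\log_+\frac{\nu_{x_u}d_u}m+\log_+\frac{\nu_{x_v}d_v}m+\log_+\frac m{d_ud_v}\Bigr).$$
Each summand is nonnegative, and it becomes $\log(\tilde P_{x_ux_v}/m)$ when $\log_+$ is replaced by $\log$. It is therefore at least $\omega_{x_ux_v}$.

At $x^*$, little is lost. Since $\log_+y-\log y=\log_+(1/y)\le y^{-1/2}$, the total excess of $\Psi(x^*)$ over the sum of the $\omega$ terms is at most
$$\sum_u\sqrt{\frac{d_um}{\nu_{x^*_u}}}+\sum_{(u,v)\in S}\sqrt{\frac{d_ud_v}m}\;\le\;\sqrt{2B|S|m}+\sqrt{\frac{4|S|^3}m}=o(m).$$
Here we used the Cauchy–Schwarz inequality, $\sum_ud_u=2|S|$, and $\sum_u1/\nu_{x^*_u}\le B$. With Eq. 12, we get
$$W(x;S)\le\Psi(x)+o(m)\ \text{ for all }x,\qquad\Psi(x^*)\le W(x^*;S)+o(m). \tag{13}$$

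*Step 3: the linear program.* The variables are a point $p\in\mathcal Q$ and, for each $(u,v)\in S$, a distribution $\psi_{uv}$ on label pairs with marginals $p_u$ and $p_v$. The objective is $\Psi$, with each summand replaced by its expectation under $\psi_{uv}$. Since $x^*$ is feasible, the minimum is at most $\Psi(x^*)$. Fix a minimizer.

If $n=1$, put $p'=p$. Since $\Gamma=0$, labels drawn independently from $p'$ satisfy $\mathbb E\,\Psi(x)\le\Psi(x^*)$.

If $n=2$, order the labels by increasing $z_a$, so that $\Gamma$ is nondecreasing in both arguments. Obtain $p'_v$ by keeping the first half of the mass of $p_v$ in this order, splitting a label if necessary, and doubling it. Then $p'\le2p$, so $\Phi(p';A^S)\le4\Phi(p;A^S)$. Draw the labels independently from $p'$. The terms of $\Psi$ that depend on at most one label at most double in expectation.

We claim that the same holds for $\Gamma$. Fix $(u,v)\in S$ and $y\ge0$. Let $b$ be the last label in the support of $p'_v$, and let $a$ be the first label with $\Gamma_{ab}>y$. If there is no such label, then $\Pr[\Gamma_{x_ux_v}>y]=0$. Otherwise, let $\sigma$ be the mass of $p_u$ before $a$. Then
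$$\Pr[\Gamma_{x_ux_v}>y]\le\max(0,1-2\sigma).$$
The mass of $p_v$ before $b$ is less than $1/2$. So $\psi_{uv}$ puts mass at least $1/2-\sigma$ on pairs that are coordinatewise at least $(a,b)$, and $\Gamma>y$ on these pairs. Integrating over $y$ proves the claim. Thus $\mathbb E\,\Psi(x)\le2\Psi(x^*)$.

Let $\lambda=1$ if $n=1$ and $\lambda=4$ if $n=2$. Eqs. 7 and 13 and property (ii) give
$$\Phi(p';A)\le\lambda\bigl(\Phi(p;A^S)+W(x^*;S)\bigr)+o(m)\le\lambda\,\Phi(x^*;A)+o(m).$$
Round $p'$. Vertices with $p_v(a)=1$ keep their labels, so by (i) the result is feasible. Summing over the graphs, the cheapest solution found costs at most $\lambda\,\mathrm{OPT}+o(m)=(\lambda+o(1))\,\mathrm{OPT}$. ∎

### 4.4 Dynamic Program for SSBM-FIXED

In SSBM-FIXED the partitions are given, and we choose an ordered list of $s$ blocks to share from each graph. A standard dynamic program shows that our hardness results have no counterpart for this problem unless P = NP.

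**Proposition 1.** *For every fixed $s$, SSBM-FIXED can be solved in polynomial time, for any numbers of graphs and blocks.*

*Proof.* Process the graphs in order. A state records the numbers of edges and non-edges placed so far in each shared cell, so there are $N^{O(s^2)}$ states. For each state, store the smallest total cost of the private cells so far. The graph $G_k$ offers at most $B_k^s$ transitions. At the end, add the cost of the shared cells, which the state determines. All costs are logarithms of rationals with polynomially many bits, so they can be compared exactly. ∎

## 5 Related Work

The stochastic block model is due to Holland, Laskey, and Leinhardt (1983). Most guarantees for fitting it assume that the input is random; see, for example, Amini and Levina (2018). Our results concern arbitrary inputs.

**Sharing.** The closest work is that of Kumpulainen et al. (2024), who defined both problems and proved them inapproximable for two graphs with unboundedly many blocks. Their reduction uses a complete graph to constrain the shared parameters, and our auxiliary graphs build on this idea. Their integer program and greedy method enumerate tuples with one block from each graph, which Proposition 1 avoids for fixed $s$. Gomes, Rao, and Neville (2019) study a joint block model for unaligned graphs from a statistical point of view.

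**Approximating.** Guessing the labels of a sample in order to linearize a quadratic objective is due to Arora, Karger, and Karpinski (1999). Step 4 of Lemma 2 combines their method with the two-point sampling of Chor and Goldreich (1989). Giotis and Guruswami (2006) and Karpinski and Schudy (2009) obtained multiplicative schemes for dense minimization problems, including correlation clustering with a fixed number of clusters. In those problems each error has bounded cost, whereas here its cost ranges from a constant to $\Theta(\log N)$.

Jegelka, Sra, and Banerjee (2008) approximate Bregman co-clustering with ratios that depend on curvature bounds for the divergence. Such bounds degenerate for Bernoulli parameters near 0 and 1. The rounding in Theorem 5 is modeled on threshold rounding for vertex cover (Hochbaum 1982).

## 6 Conclusions

We showed that SSBM stays hard when the model has constant size. It is NP-hard with two graphs and two blocks, and NP-hard to approximate within any constant with four graphs and five blocks. For every fixed bound $B\ge5$ on the number of blocks, its best polynomial-time ratio is $\Theta(\log N/\log\log N)$ under ETH. A single graph admits a quasi-polynomial approximation scheme, so this inapproximability is caused by sharing.

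Several questions remain open. For two graphs there is a gap between the factors 2 and 4. For three graphs we do not know the order of growth of the best ratio. We also do not know whether Theorem 5 holds in polynomial time. Finally, the exponents in our running times grow quickly with $B$, and practical algorithms with comparable guarantees would need further ideas.

## References

Alimonti, P.; and Kann, V. 2000. Some APX-completeness results for cubic graphs. *Theoretical Computer Science* 237.

Amini, A. A.; and Levina, E. 2018. On semidefinite relaxations for the block model. *Annals of Statistics* 46.

Arora, S.; Karger, D.; and Karpinski, M. 1999. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences* 58.

Austrin, P.; Khot, S.; and Safra, M. 2011. Inapproximability of vertex cover and independent set in bounded degree graphs. *Theory of Computing* 7.

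Chor, B.; and Goldreich, O. 1989. On the power of two-point based sampling. *Journal of Complexity* 5.

Crescenzi, P.; Silvestri, R.; and Trevisan, L. 2001. On weighted vs unweighted versions of combinatorial optimization problems. *Information and Computation* 167.

Garey, M. R.; and Johnson, D. S. 1979. *Computers and Intractability*. Freeman.

Giotis, I.; and Guruswami, V. 2006. Correlation clustering with a fixed number of clusters. *Theory of Computing* 2.

Gomes, G.; Rao, V.; and Neville, J. 2019. Community detection over a heterogeneous population of non-aligned networks. arXiv:1904.05332.

Guruswami, V.; and Sinop, A. K. 2013. Improved inapproximability results for maximum $k$-colorable subgraph. *Theory of Computing* 9. arXiv:0910.2271.

Hochbaum, D. S. 1982. Approximation algorithms for the set covering and vertex cover problems. *SIAM Journal on Computing* 11.

Holland, P. W.; Laskey, K. B.; and Leinhardt, S. 1983. Stochastic blockmodels: First steps. *Social Networks* 5.

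Impagliazzo, R.; and Paturi, R. 2001. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62.

Jegelka, S.; Sra, S.; and Banerjee, A. 2008. Approximation algorithms for Bregman co-clustering and tensor clustering. arXiv:0812.0389.

Karpinski, M.; and Schudy, W. 2009. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. In *STOC*.

Khot, S.; Kindler, G.; Mossel, E.; and O'Donnell, R. 2007. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing* 37.

Kumpulainen, I.; Dalleiger, S.; Vreeken, J.; and Tatti, N. 2024. From your block to our block: How to find shared structure between stochastic block models over multiple graphs. arXiv:2412.15476.

Mossel, E.; O'Donnell, R.; and Oleszkiewicz, K. 2010. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics* 171.

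OpenAI. 2026a. The Unique Games Theorem. Preprint, github.com/openai/math.

OpenAI. 2026b. A direct proof of optimal Max-Cut hardness. Preprint, github.com/openai/math.

Petrank, E. 1994. The hardness of approximation: Gap location. *Computational Complexity* 4.
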